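# The Price of Missing Labels in K-means-based Consensus Clustering: Tight Approximation Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract**—K-means-based consensus clustering (KCC) maximizes a utility function derived from a convex function, and it accepts basic partitionings with missing labels. We determine how accurate any polynomial-time method can be for this task. We consider $n$ objects, a fixed number $K\ge2$ of clusters, and worst-case missing labels, and we measure accuracy by the utility gain. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio attainable in randomized polynomial time is $n^{\theta}$, up to a factor $n^{\varepsilon}$. The exponent $\theta$ is $1$ for the category and cosine utilities, $1/2$ for the entropy utility, and $\min\{1,\max\{1/2,p-1\}\}$ for the $L_p$ utility. No convex function that is non-affine on two classes gives an exponent below $1/2$. If each basic partitioning misses at most $m$ labels, the category and entropy utilities admit ratios $m+1$ and $\sqrt{m+1}$ up to polylogarithmic factors, and neither exponent of $m$ can be lowered.

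**Index Terms**—Consensus Clustering, Utility Function, Incomplete Basic Partitioning, Hardness of Approximation

## 1 Introduction

Consensus clustering merges several partitionings of one data set into a single partitioning. Wu, Liu, Xiong, Cao and Chen [1] showed that a large family of utility functions, one for each convex function, turns this task into K-means clustering. Their KCC framework also covers *incomplete basic partitionings* (IBPs), which label only some of the objects. In their experiments KCC tolerated heavy random removal of labels, and the entropy utility was the most dependable choice.

KCC is a heuristic with no guarantee on the utility it reaches. One could hope to obtain a guarantee from better initialization, a different algorithm, or a new utility function. This paper determines how far such improvements can go in the worst case. Accuracy refers to the standard and normalized forms of the utility, the two forms used in [1]. The number $K\ge2$ is fixed. The lower bounds assume $\mathrm P\ne\mathrm{NP}$, or $\mathrm{NP}\not\subseteq\mathrm{BPP}$ for randomized algorithms.

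The contributions are as follows. First, for every utility function listed in [1], we find the exponent $\theta$ such that the ratio $O(n^\theta)$ is attainable and $n^{\theta-\varepsilon}$ is not (Table 1). For the category and cosine utilities, no efficient method does substantially better than splitting off one object. Along the $L_p$ family, the exponent changes regime at $p=3/2$ and at $p=2$.

Second, we prove the lower bound $n^{1/2-\varepsilon}$ for the standard form of *every* KCC utility function that is non-affine on two classes. Entropy therefore has the best exponent among all these functions.

Third, we find the dependence on the number of missing labels for the category and entropy utilities. Their polynomial hardness is caused by the missing labels, and it appears even when the missing fraction tends to zero.

**TABLE 1. Summary of Results**

| Utility | $\mu(P)$ | Exponent $\theta$ | At most $m$ missing labels per IBP |
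|---|---|---|---|
| $U_c$ | $\lVert P\rVert_2^2$ | $1$ | ratio $O((m+1)\log^3 n)$ |
| $U_H$ | $-H(P)$ | $1/2$ | ratio $O(\sqrt{m+1}\log^4 n)$ |
| $U_{\cos}=U_{L_2}$ | $\lVert P\rVert_2$ | $1$ | $n^{1/4-\varepsilon}$ is hard even for $m=0$ |
| $U_{L_p}$, $p>1$ | $\lVert P\rVert_p$ | $\min\{1,\max\{\frac12,p-1\}\}$ | $n^{(p-1)/(2p)-\varepsilon}$ is hard even for $m=0$ |

**Overview.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 proves the lower bounds, and Section 5 gives the matching algorithms. Section 6 treats few missing labels. Section 7 concludes.

## 2 Related Work

The relevant studies fall into two groups: those on consensus objectives and those on clustering with missing data.

In the first group, Strehl and Ghosh [2] introduced cluster ensembles, including ensembles of partial labelings. Mirkin [3] and Topchy et al. [4] linked the category utility to K-means, and [1] extended the link to convex functions and IBPs. For complete inputs under the Mirkin distance, there is a polynomial-time approximation scheme when $K$ is fixed [5]. Maximizing the mutual information kept by a quantizer is NP-hard [6], and minimizing entropy impurity is APX-hard when $K$ is part of the input [7].

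In the second group, Lee and Schulman [8] showed that it is NP-hard to decide whether incomplete points have a clustering of cost zero. Eiben et al. [9] gave an approximation scheme for the K-means cost when $K$ and the number of missing entries per point are bounded. These results concern the *cost*. The utility gain is a constant minus the cost, so they give neither a polynomial lower bound nor an approximation ratio for the gain. Statistical models with randomly missing entries are studied in [10], [11].

The closest technique is that of Gillis and Glineur [12]. They use weights and missing entries as penalties to encode bicliques in rank-one approximation, and obtain hardness for inverse-polynomial additive error. Their idea suggested our reductions, in which an observed neighbor dilutes the contribution of a vertex. We know of no earlier polynomial lower bound, or tight exponent, for a KCC utility function. Standard tools are credited where they are used.

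## 3 Preliminaries and Problem Definition

### 3.1 KCC on Incomplete Basic Partitionings

Let $\mathcal X$ be a set of $n\ge K$ objects. An IBP $\pi_i$, $1\le i\le r$, divides a subset $\mathcal X_i\subseteq\mathcal X$ into nonempty *classes* $C^{(i)}_j$. The subsets cover $\mathcal X$, and $m=\max_i|\mathcal X\setminus\mathcal X_i|$. An IBP with one class has zero utility, so we assume at least two classes in each.

For $S\subseteq\mathcal X$, let $u^{(i)}(S)$ be the vector with entries $|S\cap C^{(i)}_j|$. Write $|u|=\sum_ju_j$, $q^{(i)}=u^{(i)}(\mathcal X)$ and $P^{(i)}=q^{(i)}/|q^{(i)}|$. We drop $i$ and $S$ when they are clear. Logarithms are natural.

Let $\mu$ be finite and convex on each probability simplex. Put $\Phi(u)=|u|\,\mu(u/|u|)$ and $\Phi(0)=0$. For a partitioning $\pi=\{C_1,\dots,C_K\}$ of $\mathcal X$, the *standard form* of the utility, or utility gain [1, Eqs. (31), (39)], is

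$$U(\pi,\pi_i)=\frac1n\Big[\sum_{k=1}^K\Phi\big(u^{(i)}(C_k)\big)-\Phi\big(q^{(i)}\big)\Big].\tag{1}$$

The *normalized form* divides (1) by $|\mu(P^{(i)})|$. Given weights $w_i\ge0$ with sum one, the consensus function is $\Gamma(\pi)=\sum_iw_iU(\pi,\pi_i)$, and $\Gamma^*$ is its maximum.

The function $\Phi$ is convex and positively homogeneous, hence subadditive. So $U\ge0$, and splitting a cluster never lowers $U$. We may therefore use partitionings with fewer than $K$ clusters.

### 3.2 The Gain of a Set

For the utilities in Table 1, define $g_i(S)=\Phi(u)-\nabla\Phi(q)^Tu$ and $g=\sum_iw_ig_i$. For $u\neq0$, direct computation gives

$$g_i(S)=\begin{cases}\lVert u-|u|P\rVert_2^2/|u| & \text{for } U_c,\\[2pt] \sum_ju_j\ln\big(u_j/(|u|P_j)\big)&\text{for }U_H,\\[2pt] \lVert u\rVert_p-\sum_ju_j\,(q_j/\lVert q\rVert_p)^{p-1}&\text{for }U_{L_p}.\end{cases}\tag{2}$$

**Lemma 1:** Every set $S$ satisfies $n\Gamma(\{S,\mathcal X\setminus S\})\ge g(S)$. Moreover,

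$$n\Gamma^*\le K\max_Sg(S)\qquad\text{and}\qquad n\Gamma^*\le n\max_{x\in\mathcal X}g(\{x\}).$$

*Proof:* Homogeneity gives $\nabla\Phi(q)^Tq=\Phi(q)$. Hence $n\Gamma(\pi)=\sum_kg(C_k)$, and $g\ge0$ by convexity. This proves the first two claims. Subadditivity gives $g(C_k)\le\sum_{x\in C_k}g(\{x\})$, which proves the third. □

### 3.3 Problem Definition

A *$\rho$-approximation* is a polynomial-time algorithm that returns $\pi$ with $\Gamma(\pi)\ge\Gamma^*/\rho$. A randomized one must succeed with probability at least $2/3$. We call the ratio $\rho$ *hard* if a deterministic $\rho$-approximation implies $\mathrm P=\mathrm{NP}$ and a randomized one implies $\mathrm{NP}\subseteq\mathrm{BPP}$. The problem is to locate the boundary between attainable and hard ratios.

We fix $K$, $\mu$ and the rational number $p$. Constants may depend on them.

It suffices to treat the standard form. Normalization only changes the weights, and our algorithms allow arbitrary weights. In each hard instance all IBPs have the same class sizes, so normalization, wherever it is defined, multiplies $\Gamma$ by a positive constant.

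## 4 Lower Bounds for KCC Utility Functions

In this section we give two reductions. The first uses $\mu$ near an interior point of the simplex and works for all utilities. The second uses $\mu$ near the boundary and is stronger for some of them.

### 4.1 Independent Sets to Consensus Clustering

Let $G=(V,E)$ have $N$ vertices and independence number $\alpha$, and let $\partial v$ be the set of neighbors of $v$. We always assume that $N$ is sufficiently large. We rely on the theorem of Håstad and Zuckerman [13], [14]: *for every $\eta\in(0,1/2)$, it is NP-hard to distinguish $\alpha\ge N^{1-\eta}$ from $\alpha\le N^\eta$.*

For a nonnegative vector $b$ on $V$, let

$$\mathrm{CW}(b)=\sum_{v:\,b_v>0}\frac{b_v}{b_v+\sum_{v'\in\partial v}b_{v'}}.$$

The next lemma is a known weighted form of the Caro–Wei bound; see, e.g., [15].

**Lemma 2:** If $b\ne0$, then $1\le\mathrm{CW}(b)\le\alpha$.

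*Proof:* Every denominator is at most $\sum_vb_v$, which gives the lower bound. Give each $v$ with $b_v>0$ an independent exponential clock of rate $b_v$. The vertices that ring before all their neighbors form an independent set of expected size $\mathrm{CW}(b)$. □

In both reductions, each vertex $v$ owns a group $B_v$ of objects. Define

$$W(\pi)=\max_k\mathrm{CW}\big((|C_k\cap B_v|)_{v\in V}\big).$$

This number is computable in polynomial time, and $1\le W(\pi)\le\alpha$.

*Remark 1.* We obtain a criterion for hardness. Build polynomially many ensembles from $G$. Suppose that, whenever $\alpha\ge N^{1-\eta}$, one of them has the property that every $\rho$-approximate $\pi$ satisfies $W(\pi)>N^\eta$. Then $\rho$ is hard: run the algorithm on all the ensembles, and accept if some output has $W(\pi)>N^\eta$. This procedure never evaluates $\mu$.

### 4.2 A Construction for All Utility Functions

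Let $h(t)=\mu(t,1-t)$, and assume that $h$ is not affine on $[0,1]$. The right derivative of $h$ is monotone, so it is differentiable at some $\tau\in(0,1)$. Put $D(t)=h(t)-h(\tau)-h'(\tau)(t-\tau)$. Then $D(t)=O((t-\tau)^2)$ near $\tau$, and $D$ is bounded. So there is a constant $\Lambda$ with

$$0\le D(t)\le\Lambda(t-\tau)^2\qquad(0\le t\le1).\tag{3}$$

As $D$ is convex and not identically zero, $D(0)$ or $D(1)$ is positive. Exchanging the two classes if necessary, we assume $D(1)>0$. For the utilities in Table 1 we take $\tau=1/2$.

**Construction I.** The parameters are a power of two $M\ge N$, an integer $L\ge N$, and a nonempty proper subset $J$ of the field $\mathbb F$ with $M$ elements.

Add $L$ dummy vertices. Give every real or dummy vertex $v$ the group $B_v=\{v\}\times\mathbb F$ and a distinct vector $z_v\in\mathbb F^d$, where $d=\lceil\log_M(N+L)\rceil$. The *background* of $v\in V$ consists of $\partial v$ and the first $L-|\partial v|$ dummies.

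For every $v\in V$ and every *seed* $(a,a_0,c)\in(\mathbb F\setminus\{0\})\times\mathbb F\times\mathbb F^d$, create the following IBP.

- All objects of $B_v$ are in class 1.
- For $v'$ in the background of $v$, the object $(v',x)$ is in class 1 if $ax+a_0+c^Tz_{v'}\in J$, and in class 2 otherwise.
- All other labels are missing.

Use equal weights, and delete the dummy groups that are never labeled. There are at most $NM^3(N+L)$ IBPs. Each labels $T=(L+1)M$ objects, and exactly $|J|$ objects of each background group are in class 1. Also, $LM\le n\le2LM$ and $m\le NM$.

**Lemma 3:** Let $e=|J|/M-\tau$, and suppose $e^2T\le2$. There are constants $c_1,c_2>0$ such that

$$n\Gamma(\pi)\le c_1\frac MN\,W(\pi)\ \text{ for all }\pi,\qquad n\Gamma^*\ge c_2\frac MN\,\alpha.$$

*Proof:* Consider one IBP. Let $t_k$ be the number of labeled objects in $C_k$, let $y_k$ of them be in class 1, and let $y=\sum_ky_k$. The affine part of $h$ cancels in (1), so

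$$nU=\sum_{k:\,t_k>0}t_kD(y_k/t_k)-T\,D(y/T).\tag{4}$$

We first prove the upper bound. Fix $v$ and $k$, and choose the seed uniformly at random. The numbers $t=t_k$ and $b_{v'}=|C_k\cap B_{v'}|$ do not depend on the seed.

Each background object is in class 1 with probability $|J|/M$. Objects in different groups receive independent field values. Two objects in one group receive a uniform pair of distinct values, so their class indicators have nonpositive covariance. Hence $y_k-\tau t$ has mean $(1-\tau)b_v+e(t-b_v)$ and variance at most $t$. For $t>0$, (3) gives

$$\mathbb E\big[tD(y_k/t)\big]\le\Lambda\Big(\frac{2b_v^2}t+2e^2t+1\Big)\le\Lambda\Big(2M\frac{b_v}t+5\Big).$$

We have $t\ge b_v+\sum_{v'\in\partial v}b_{v'}$. Drop the last term of (4), average over $v$, and sum over $k$. Since $M\ge N$ and $W(\pi)\ge1$,

$$n\Gamma(\pi)\le\Lambda K\Big(\frac{2M}NW(\pi)+5\Big)\le7\Lambda K\frac MNW(\pi).$$

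We then prove the lower bound. Let $I$ be a maximum independent set, $S=\bigcup_{v\in I}B_v$, and $\pi=\{S,\mathcal X\setminus S\}$. In an IBP of a vertex $v\in I$, the labeled part of $S$ is exactly $B_v$. Also $y-\tau T=(1-\tau)M+eLM$. By (3) and (4),

$$nU\ge MD(1)-\Lambda\Big(\frac{2M^2}T+2e^2T\Big)\ge MD(1)-\frac{6\Lambda M}N\ge\frac{MD(1)}2.$$

These IBPs have total weight $\alpha/N$, and all others have nonnegative utility. □

**Theorem 1:** Let $\mu$ be convex, with $t\mapsto\mu(t,1-t)$ not affine. For every fixed $K\ge2$ and $\varepsilon>0$, the ratio $n^{1/2-\varepsilon}$ is hard for the standard form. This holds with equal weights and two classes per IBP.

*Proof:* We may assume $\varepsilon<1/2$. Take $L=N$ and $N\le M<2N$, so that $N\le n\le4N^2$. Build one ensemble for each size $|J|=1,\dots,M-1$.

For $|J|=\lfloor\tau M\rfloor$ we have $e^2T\le(N+1)/M\le2$. On this ensemble, Lemma 3 shows that every $\rho$-approximate $\pi$ satisfies

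$$W(\pi)\ge\frac{c_2\,\alpha}{c_1\,\rho}.\tag{5}$$

Here $\rho=n^{1/2-\varepsilon}\le2N^{1-\varepsilon}$. Let $\eta=\varepsilon/3$. If $\alpha\ge N^{1-\eta}$, then $W(\pi)=\Omega(N^{2\eta})$, which exceeds $N^\eta$. Remark 1 applies. □

*Remark 2.* The hypothesis only excludes utilities that vanish on every two-class IBP. The square root comes from a balance of signal and noise. An isolated group gains order $M$ in its own IBPs, while a cluster can gain order one in every IBP from the fluctuations of the background. Groups of size $M\approx N$ overcome this noise, and they require $n\approx N^2$ objects.

### 4.3 A Construction for the Category and $L_p$ Utilities

Let $\beta=1$ for $U_c$, and $\beta=\min\{1,p-1\}$ for $U_{L_p}$. For these utilities, one object per vertex is enough.

**Construction II.** Fix an integer $T\ge N$. The objects are the vertices, with $B_v=\{v\}$, together with $T$ dummies. For each $v\in V$, create one IBP. Its first class is $\{v\}$. Its second class consists of $\partial v$ and the first $T-|\partial v|$ dummies. Use equal weights, and delete unused dummies. Then $T<n\le2T$ and $m\le N$.

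**Lemma 4:** For $U_c$ and $U_{L_p}$,

$$n\Gamma(\pi)\le2\Big(\frac{KW(\pi)}N\Big)^\beta\ \text{ for all }\pi,\qquad n\Gamma^*\ge\frac\alpha{2N}.$$

*Proof:* In the IBP of $v$, let $t_v$ count the second-class objects that share a cluster with $v$. Since $\Phi(0,t)=t$, (1) becomes

$$nU=\Phi(1,t_v)+(T-t_v)-\Phi(1,T)=\psi(t_v)-\psi(T),$$

where $\psi(t)=2/(1+t)$ for $U_c$, and $\psi(t)=(1+t^p)^{1/p}-t$ for $U_{L_p}$. In the second case, concavity of the $p$th root gives $\psi(t)\le t^{1-p}/p$ for $t\ge1$. So in both cases $\psi(0)\ge1$, and $0\le\psi(t)\le2(1+t)^{-\beta}$ for all integers $t\ge0$.

The number $t_v$ is at least the number of neighbors of $v$ in its own cluster. Therefore $\sum_v1/(1+t_v)\le KW(\pi)$. By Jensen's inequality,

$$n\Gamma(\pi)\le\frac2N\sum_v(1+t_v)^{-\beta}\le2\Big(\frac{KW(\pi)}N\Big)^\beta.$$

For the second bound, make a maximum independent set one cluster. Each of its vertices has $t_v=0$, and $\psi(0)-\psi(T)\ge1/2$. □

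**Theorem 2:** Take any utility in Table 1, with its exponent $\theta$. Fix $K\ge2$, a rational $\gamma\in(0,1]$ and $\varepsilon>0$. The ratio $n^{\gamma\theta-\varepsilon}$ is hard on ensembles with $m\le n^\gamma$, even with equal weights and two classes per IBP. In particular, $n^{\theta-\varepsilon}$ is hard.

*Proof:* We may assume $\varepsilon<\gamma\theta$. Let $\eta=\varepsilon/3$ and $\rho=n^{\gamma\theta-\varepsilon}$, and suppose $\alpha\ge N^{1-\eta}$.

If $\theta=1/2$, use Construction I with $N\le M<2N$, $|J|=M/2$ and $L=\lceil(NM)^{1/\gamma}/M\rceil$. Then $e=0$ and $(NM)^{1/\gamma}\le n\le4(NM)^{1/\gamma}$. Hence $m\le n^\gamma$ and $\rho\le3N^{1-\varepsilon}$. By (5), $W(\pi)>N^\eta$ for every $\rho$-approximate $\pi$.

Otherwise $\theta=\beta$. Use Construction II with $T=\lceil N^{1/\gamma}\rceil$. Then $m\le N\le n^\gamma\le4N$, so $\rho\le4N^{\beta-\varepsilon}$. By Lemma 4, every $\rho$-approximate $\pi$ satisfies

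$$KW(\pi)\ge(KW(\pi))^\beta\ge\frac{N^\beta\alpha}{4\rho N}\ge\frac{N^{2\eta}}{16}.$$

Again $W(\pi)>N^\eta$. Remark 1 completes the proof. □

*Remark 3.* Taking $\gamma$ close to one keeps almost the full exponent, although the missing fraction is at most $n^{\gamma-1}\to0$. The theorem covers the K-means heuristic with any polynomial-time initialization and polynomially many iterations and restarts.

## 5 Matching Algorithms

By Lemma 1, splitting off the best single object is an $n$-approximation. This settles the cases with $\theta=1$. It remains to treat $U_{L_p}$ with $1<p<2$, and $U_H$. In this section, $p=1$ stands for $U_H$, so $\theta=\max\{1/2,p-1\}$ throughout.

### 5.1 A Quadratic Surrogate

Fix an IBP $\pi_i$, and put

$$A=\lVert q\rVert_p,\qquad\omega_j=(q_j/A)^p,\qquad s_j=u_j/q_j\in[0,1].$$

Regard $s$ as a random variable under the distribution $\omega$, with mean $\bar s$ and variance $\sigma^2$. By (2),

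$$g_i(S)=A\,\mathbb E_\omega[s\ln(s/\bar s)]\ \ (p=1),\qquad g_i(S)=A\big(\lVert s\rVert_{L_p(\omega)}-\bar s\big)\ \ (p>1).$$

Define $Q_i(S)=A\sigma^2$ and $Q=\sum_iw_iQ_i$. Let $Z$ be a uniformly random subset of $\mathcal X$.

**Lemma 5:** Let $c_0=1/2$ for $p=1$, and $c_0=(p-1)/2$ for $1<p<2$. Every set $S$ satisfies

$$c_0\,Q_i(S)\le g_i(S)\le5n^\theta\big(Q_i(S)+\mathbb E\,Q_i(Z)\big).$$

For $p=1$ we also have $\mathbb E\,Q_i(Z)\ge1/8$.

*Proof:* We begin with the left inequality. On $(0,1]$ we have $(s\ln s)''\ge1$, which settles $p=1$. For $1<p<2$ we have $(s^p)''\ge p(p-1)$, so $\mathbb E_\omega s^p-\bar s^p\ge p(p-1)\sigma^2/2$. Now use $a^p-b^p\le p(a-b)$ for $0\le b\le a\le1$.

For the right inequality, let class 1 be a largest class, and put $\delta=1-\omega_1$. For $j\ge2$ we have $\omega_j\le1/2$ and $1\le q_j\le A\delta^{1/p}$. In particular $\delta\ge A^{-p}$.

For the set $Z$, the numbers $s_j$ are independent, with mean $1/2$ and variance $1/(4q_j)$. Writing $\mathbb E\,Q_i(Z)=A\sigma_0^2$, we get

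$$\sigma_0^2=\sum_j\frac{\omega_j(1-\omega_j)}{4q_j}\ge\sum_{j\ge2}\frac{\omega_j}{8q_j}\ge\frac{\delta^{1-1/p}}{8A}.\tag{6}$$

This proves the last claim. The arithmetic-geometric mean inequality also gives

$$A\sigma\le\frac{Q_i(S)+\mathbb E\,Q_i(Z)}{2\sigma_0}.\tag{7}$$

Let $p=1$. We may assume $\bar s>0$. Jensen's inequality under the density $s/\bar s$, together with $\ln(1+x^2)\le x$ for $x\ge0$, gives

$$g_i(S)\le A\bar s\ln(1+\sigma^2/\bar s^2)\le A\sigma.\tag{8}$$

By (6), $1/(2\sigma_0)\le\sqrt{2A}\le\sqrt{2n}$. So (7) finishes this case.

Let $1<p<2$, and put $z=s-\bar s$. The triangle inequality gives $g_i(S)\le A\lVert z\rVert_{L_p(\omega)}$. We claim that

$$\lVert z\rVert_{L_p(\omega)}\le3\,\delta^{1/p-1/2}\sigma.\tag{9}$$

If $\delta\ge1/2$, this follows from $\lVert z\rVert_{L_p(\omega)}\le\sigma$. Suppose $\delta<1/2$. By Hölder's inequality, the restriction of $z$ to the classes $j\ge2$ has norm at most $\delta^{1/p-1/2}\sigma$. Since $z$ has mean zero,

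$$\omega_1|z_1|=\Big|\sum_{j\ge2}\omega_jz_j\Big|\le\sqrt\delta\,\sigma.$$

Thus $|z_1|\le2\sqrt\delta\,\sigma\le2\delta^{1/p-1/2}\sigma$, and (9) follows.

Combining (6), (7) and (9), we obtain

$$g_i(S)\le3\sqrt2\,\sqrt A\;\delta^{3/(2p)-1}\big(Q_i(S)+\mathbb E\,Q_i(Z)\big).$$

If $p\le3/2$, the power of $\delta$ is at most one. If $p>3/2$, it is at most $A^{p-3/2}$, because $\delta\ge A^{-p}$. In both cases the coefficient is at most $5A^\theta\le5n^\theta$. □

### 5.2 The Algorithm

We use Nesterov's theorem [16]: *for a positive semidefinite quadratic form on $\{-1,1\}^n$, semidefinite programming with hyperplane rounding attains at least $2/\pi$ of the maximum in expectation.* Repetition therefore attains half of the maximum with high probability. Here and below, real coefficients and convex programs are handled to polynomially many bits, which affects only the constants.

**Theorem 3:** For fixed $K\ge2$, every utility in Table 1 has a randomized $O(n^\theta)$-approximation, for arbitrary weights, numbers of classes and missing labels.

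*Proof:* Only the cases of Lemma 5 remain. Each $s_j$ is the average of the indicator vector $\mathbf 1_S$ over one class. So $Q$ is a positive semidefinite quadratic form in $\mathbf 1_S$, and it does not change when a constant vector is added. Its value at $2\mathbf 1_S-\mathbf 1$ is therefore $4Q(S)$.

Nesterov's theorem yields a set $\hat S$ with $Q(\hat S)\ge Q^*/2$, where $Q^*=\max_SQ(S)$. Since $\mathbb E\,Q(Z)\le Q^*$, Lemmas 1 and 5 give

$$n\Gamma^*\le10Kn^\theta Q^*\le\frac{20K}{c_0}\,n^\theta g(\hat S).$$

Return $\{\hat S,\mathcal X\setminus\hat S\}$, refined to $K$ clusters. □

Theorems 2 and 3 together establish the exponents in Table 1.

*Remark 4.* The exponent is governed by the curvature of $\mu$ at the boundary. The standard form is linear in $\mu$ and nonnegative for convex $\mu$. Hence, on two-class IBPs, functions with comparable second derivatives have comparable utilities. For $U_H$ ($p=1$) and $U_{L_p}$, $h''(t)$ is within constant factors of $(t(1-t))^{p-2}$. Every continuous $h$ on $[0,1]$ with this property thus has the exponent $\min\{1,\max\{1/2,p-1\}\}$ on two-class IBPs.

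*Remark 5.* For the standard form of $U_H$, a large ratio can arise only when the optimum is small. By (8) and the Cauchy–Schwarz inequality, $g(S)\le\sqrt{nQ(S)}$. The algorithm therefore returns $\Gamma(\pi)\ge Q^*/(4n)\ge(\Gamma^*)^2/(4K^2)$.

## 6 Handling Few Missing Labels

We now show that, for $U_c$ and $U_H$, Theorem 2 is tight for every $\gamma$.

### 6.1 Solution for the Category and Entropy Utilities

The gain $g_i(S)$ involves the denominator $|S\cap\mathcal X_i|$, which varies with $i$. We replace it by the common denominator $|S|$. Given vectors $a_\nu\in\mathbb R^n$ and numbers $c_\nu,\kappa_\nu\ge0$, define

$$f_k(x)=\sum_\nu c_\nu\min\Big\{\frac{(a_\nu^Tx)^2}k,\ \kappa_\nu|a_\nu^Tx|\Big\},\qquad R(S)=f_{|S|}(\mathbf 1_S)\quad(S\ne\emptyset).$$

The next lemma combines two standard devices: truncated random rounding [17] and splitting a vector by magnitude [18]. We do not optimize its logarithmic factor.

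**Lemma 6:** In randomized polynomial time, one can find with high probability a set $S$ with $R(S)\ge R^*/O(\log^3n)$, where $R^*=\max R$.

*Proof:* Each term of $f_k$ is a concave nondecreasing function of $(a_\nu^Tx)^2$ that vanishes at zero. With the Cauchy–Schwarz inequality, this gives

$$f_k(x_1+\dots+x_\ell)\le\ell\,\big(f_k(x_1)+\dots+f_k(x_\ell)\big).\tag{10}$$

Also, $f_k$ is nonincreasing in $k$, and for $0<\lambda\le1$,

$$\lambda^2f_k(x)\le f_k(\lambda x)\le\min\{\lambda f_k(x),\ f_{k/\lambda^2}(x)\}.\tag{11}$$

Try every $k\le n$, and consider the size $k$ of an optimal set $S^*$. Maximize the concave function

$$F(Y)=\sum_\nu c_\nu\min\Big\{\frac{a_\nu^TYa_\nu}k,\ \kappa_\nu\sqrt{a_\nu^TYa_\nu}\Big\}$$

over positive semidefinite $Y$ with diagonal entries at most one and trace at most $k$. The matrix $\mathbf 1_{S^*}\mathbf 1_{S^*}^T$ is feasible, so we can find a feasible $Y$ with $F(Y)\ge R^*/2$.

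Draw a centered Gaussian vector $y$ with covariance $Y$, and let $\zeta^2=20\ln(2n)$. The event that $\lVert y\rVert_\infty\le\zeta$ and $\lVert y\rVert_2^2\le\zeta^2k$ fails with probability at most $2n\exp(-\zeta^2/2)+\zeta^{-2}<0.1$. Put $x=y/\zeta$ on this event, and $x=0$ otherwise. For each $\nu$, we have $(a_\nu^Ty)^2\ge a_\nu^TYa_\nu$ with probability at least $0.3$. By (11),

$$\mathbb Ef_k(x)\ge0.2\,F(Y)/\zeta^2,\qquad\lVert x\rVert_\infty\le1,\qquad\lVert x\rVert_2^2\le k.$$

Expand the coordinates of $x$ in binary to $B=\lceil2\log_2n\rceil$ places:

$$x=\sum_{b=0}^B2^{-b}\big(\mathbf 1_{S_b^+}-\mathbf 1_{S_b^-}\big)+z,\qquad\lVert z\rVert_\infty\le n^{-2}.$$

Coordinates in $S_b^\pm$ have absolute value at least $2^{-b}$, so $|S_b^\pm|\le4^bk$. By (11), $f_k(2^{-b}\mathbf 1_{S_b^\pm})\le R(S_b^\pm)$ for each nonempty set. Splitting $z$ into its $n$ coordinates, (10) and (11) give $f_k(z)\le\max_lR(\{l\})$.

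By (10), the best of the sets $S_b^\pm$ and the singletons has value at least $f_k(x)/(2B+3)^2$. Its expected value is at least $R^*/O(\log^3n)$, and its value never exceeds $R^*$. Polynomially many repetitions therefore suffice. □

**Theorem 4:** For fixed $K\ge2$, there is a randomized $O((m+1)\log^3n)$-approximation for $U_c$, and a randomized $O(\sqrt{m+1}\,\log^4n)$-approximation for $U_H$.

*Proof:* By Lemma 1, it suffices to approximate $\max_Sg(S)$. For each IBP, let $d_j=u_j-|u|P_j$. This is a linear function of $\mathbf 1_S$, and it vanishes if $u=0$.

For $U_c$, take $R(S)=\sum_iw_i\sum_jd_j^2/|S|$. This has the required form with $\kappa_\nu=1$, since $|d_j|\le|S|$. If $u\ne0$, then $|u|\le|S|\le(m+1)|u|$. By (2), $R\le g\le(m+1)R$, and Lemma 6 applies.

For $U_H$, take

$$R(S)=\sum_iw_i\sum_j\min\Big\{\frac{d_j^2}{|S|P_j},\ |d_j|\Big\}.$$

This has the required form with $c_\nu=w_i/P_j$ and $\kappa_\nu=P_j$. For $u\ne0$, put $b_j=|u|P_j$. Since $\sum_jd_j=0$, (2) gives $g_i=\sum_j\Delta_j$, where

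$$\Delta_j=u_j\ln(u_j/b_j)-d_j=\int_{b_j}^{u_j}\ln(t/b_j)\,dt.$$

Taylor's theorem gives $\Delta_j\ge d_j^2/(2(b_j+|d_j|))$. The inequality $\ln x\le x-1$ gives $\Delta_j\le d_j^2/b_j$. Further, $\Delta_j\le|d_j|$ if $d_j\le0$, and $\Delta_j\le d_j\ln n$ if $d_j>0$, because $u_j/b_j\le1/P_j\le n$. Hence

$$\tfrac14\min\{d_j^2/b_j,\,|d_j|\}\le\Delta_j\le(1+\ln n)\min\{d_j^2/b_j,\,|d_j|\}.\tag{12}$$

As $|u|\le|S|$, it follows that $g\ge R/4$. For the converse we distinguish two cases.

If $|S|\ge2m$, then $|u|\ge|S|/2$ in every IBP, and (12) gives $g(S)\le2(1+\ln n)R(S)$.

If $|S|<2m$, we use

$$|d_j|\le\sqrt{|S|}\,\Big(\min\Big\{\frac{d_j^2}{|S|P_j},\ |d_j|\Big\}+P_j\Big).$$

This is trivial when the minimum is $|d_j|$, and follows from the arithmetic-geometric mean inequality otherwise. With (12), it gives $g(S)\le(1+\ln n)\sqrt{2m}\,(R(S)+1)$.

Thus $\max_Sg(S)=O(\sqrt{m+1}\log n)\,(R^*+1)$. The set from Lemma 6 has gain at least $R^*/O(\log^3n)$. By Lemma 5, the set $\hat S$ from Theorem 3 has gain at least $Q^*/4\ge1/32$. The better of the two attains the stated ratio. □

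### 6.2 The Cosine and $L_p$ Utilities

No analogue of Theorem 4 holds for the remaining utilities. They give singleton classes so little weight that such classes can imitate missing labels.

**Proposition 1:** For $U_{L_p}$, fixed $K\ge2$ and $\varepsilon>0$, the ratio $n^{(p-1)/(2p)-\varepsilon}$ is hard on complete basic partitionings with an unrestricted number of classes.

*Proof:* We may assume $\varepsilon<1/2$. Use Construction I with $L=N$ and $|J|=M/2$, where $M$ is the least power of two that is at least $N^{(p+1)/(p-1)}$. Then $n\le4N^{2p/(p-1)}$, and so $n^{1/p}\le4M/N$.

Complete each IBP by giving every unlabeled object a class of its own. This raises each value of $\Phi$ in (1) by an amount between $0$ and $n^{1/p}$. So $n\Gamma(\pi)$ changes by at most $4KM/N$. By Lemma 3, the completed ensemble satisfies

$$n\Gamma(\pi)\le(c_1+4K)\frac MNW(\pi),\qquad n\Gamma^*\ge(c_2\alpha-4K)\frac MN.$$

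The stated ratio is at most $2N^{1-\varepsilon}$. With $\eta=\varepsilon/3$ and $\alpha\ge N^{1-\eta}$, any partitioning within this ratio has $W(\pi)=\Omega(N^{2\eta})$. Remark 1 applies. □

## 7 Concluding Remarks

For fixed $K$, we determined the worst-case approximation exponent on incomplete basic partitionings of every utility function listed in [1]. Entropy attains the exponent $1/2$, which no KCC utility that is non-affine on two classes can improve. Among the listed utilities, it is also the only one that combines this exponent with a polylogarithmic ratio on complete inputs. This gives a complexity-theoretic reason for the default that [1] selected by experiment.

Our missing patterns are adversarial, so the results are consistent with the robustness observed in [1] under random removal. Two questions remain open: the exponents under independent random removal, and the exact exponent of $U_{L_p}$ on complete inputs.

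## References

[1] J. Wu, H. Liu, H. Xiong, J. Cao, and J. Chen, "K-means-based consensus clustering: A unified view," *IEEE TKDE*, vol. 27, no. 1, 2015.

[2] A. Strehl and J. Ghosh, "Cluster ensembles — a knowledge reuse framework for combining multiple partitions," *JMLR*, vol. 3, 2002.

[3] B. Mirkin, "Reinterpreting the category utility function," *Machine Learning*, vol. 45, no. 2, 2001.

[4] A. Topchy, A. Jain, and W. Punch, "Combining multiple weak clusterings," in *ICDM*, 2003.

[5] P. Bonizzoni, G. Della Vedova, and R. Dondi, "A PTAS for the minimum consensus clustering problem with a fixed number of clusters," arXiv:0907.1840.

[6] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031.

[7] F. Cicalese and E. Laber, "Information theoretical clustering is hard to approximate," arXiv:1812.07075.

[8] E. Lee and L. J. Schulman, "Clustering affine subspaces: Hardness and algorithms," in *SODA*, 2013.

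[9] E. Eiben, F. V. Fomin, P. A. Golovach, W. Lochet, F. Panolan, and K. Simonov, "EPTAS for k-means clustering of affine subspaces," arXiv:2010.09580.

[10] X. Guan, "Statistical properties of k-means clustering for data missing completely at random," arXiv:2607.01945.

[11] B. Even, "Clustering Gaussian mixtures with missing data: Computational and statistical thresholds," arXiv:2612.03565.

[12] N. Gillis and F. Glineur, "Low-rank matrix approximation with weights or missing data is NP-hard," arXiv:1012.0197.

[13] J. Håstad, "Clique is hard to approximate within $n^{1-\varepsilon}$," *Acta Mathematica*, vol. 182, 1999.

[14] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.

[15] S. Mannor and O. Shamir, "From bandits to experts: On the value of side-observations," in *NIPS*, 2011.

[16] Y. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization," *Optimization Methods and Software*, vol. 9, 1998.

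[17] A. Nemirovski, C. Roos, and T. Terlaky, "On maximization of quadratic form over intersection of ellipsoids with common center," *Mathematical Programming*, vol. 86, 1999.

[18] A. Bhaskara, M. Charikar, R. Manokaran, and A. Vijayaraghavan, "On quadratic programming with a ratio objective," arXiv:1101.1710.
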